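\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\dd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title[Recovery of latent diffusion factors]{Recovery of latent diffusion factors with unknown state-dependent volatilities in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

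\begin{document}

\begin{abstract}
We study factor models in which a fixed number $p$ of series is a linear combination of latent diffusion processes and is observed $n$ times on a fixed interval. With constant volatilities, the latent paths cannot be recovered if they outnumber the series. We show that state-dependent volatility removes this indeterminacy, even if the loadings, drifts, volatility functions and number of factors are all unknown. For every $p\geq1$ we construct strongly consistent estimators of the number of latent components, their loading spaces and their paths. The diffusion coefficients must be smooth and satisfy two non-degeneracy conditions, a depth parameter must be large enough, and the components with constant volatility are recovered only through their sum. For scalar components with analytic coefficients, recovery fails exactly when two of them have the same loading and the same volatility function up to a shift. If the loadings satisfy the Anderson--Rubin condition and the volatilities of the unique factors have non-vanishing derivatives, the factor path is estimated at the rate $n^{-1/4+\eta}$ for any $\eta>0$. When the common factor is scalar or has constant volatility, the exponent $1/4$ cannot be improved even with known coefficients.
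\end{abstract}

\maketitle

\section{Introduction}

Let the $p$-dimensional observable process be
\begin{align}
X_t=\sum_{j=0}^m\Lambda_jY_{j,t}\quad(t\in[0,T]),\label{model}
\end{align}
where $\Lambda_j\in\R^{p\times d_j}$ is a constant loading matrix. The $d_j$-dimensional latent block $Y_j$ satisfies
\begin{align}
\dd Y_{j,t}=b_{j,t}\,\dd t+a_j(Y_{j,t})^{1/2}\,\dd W_{j,t},\quad Y_{j,0}=y_j\in\R^{d_j},\label{sde}
\end{align}
where $(W_0,\dots,W_m)$ is a standard Wiener process. The coefficient $a_0$ is constant, and block $0$ may be absent. The drifts are adapted and may couple the blocks. The data are $\{X_{ih}\}_{i=0}^n$ with $h=T/n$, and $p$ and $T$ are fixed. All of $m$, $d_j$, $\Lambda_j$, $a_j$, $b_j$ and $y_j$ are unknown. Our aim is to estimate $m$, the column spaces of the $\Lambda_j$ and the paths of the components
\begin{align*}
Z_{j,t}=\Lambda_j(Y_{j,t}-y_j).
\end{align*}
The leading case is the factor model
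\begin{align}
X_t=\Lambda f_t+e_t,\quad\Lambda=(I_k,A^\top)^\top,\label{fa}
\end{align}
whose blocks are the $k$-dimensional common factor $f$ and the unique factors $e^{(1)},\dots,e^{(p)}$.

For high-frequency data, latent factors are usually estimated by principal components, which requires $p\to\infty$; see A\"it-Sahalia and Xiu \cite{AX} and Pelger \cite{Pe}. Kusano and Uchida \cite{KU} introduced factor analysis for \eqref{fa} with fixed $p$ and constant diffusion coefficients. They estimated the loadings and tested the number of factors. Their subsequent work on structural equation models, for example \cite{KU2}, also has constant diffusion coefficients. This approach does not estimate the factor itself, and it cannot, because $p+k$ Wiener processes are seen through $p$ linear combinations. This is the classical indeterminacy of factor scores (Guttman \cite{Gu}), and the usual remedy is again to let $p\to\infty$; see Peeters \cite{Pee} for a recent account. Non-Gaussianity \cite{KLR,EK} and heteroskedasticity \cite{SF} are known to help in identifying the loadings, but those results do not recover more sources than there are observed series. The separation theorems for continuous-time signals of Schell and Oberhauser \cite{SO} and Wang et al.\ \cite{Wa} assume that the mixing map is invertible.

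We prove that this indeterminacy is an exceptional case among diffusion models. A simple example shows the mechanism. Let $p=1$, $X=Y_1+\dots+Y_m$ and $a_j(x)=\sigma_j^2x$. Put $U^{(0)}=X$ and $U^{(r+1)}_t=\frac{\dd}{\dd t}\langle X,U^{(r)}\rangle_t$. Then $U^{(r)}=\sum_j\sigma_j^{2r}Y_j$. If the $\sigma_j^2$ are distinct, these processes determine $m$ and all the $Y_j$. Our results treat coefficients of unknown form.
\begin{enumerate}
\item Suppose that the coefficients are smooth, that each of $a_1,\dots,a_m$ is of square-root type or fully non-affine, and that no two blocks are twins. These terms are defined in Section 2. Then an estimator with a large enough depth parameter recovers $m$, the loading spaces and the paths $Z_0,\dots,Z_m$, almost surely and at a polynomial rate (Theorem \ref{th1}). No inequality between $m$ and $p$ is needed, and $p=1$ is allowed.
\item For scalar blocks with analytic coefficients, the absence of twins is also necessary. Linearly dependent loadings inside block $0$ always cause indeterminacy (Theorem \ref{th2}).
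\item In \eqref{fa}, suppose that the Anderson--Rubin condition holds and that the volatilities of the unique factors have non-vanishing derivatives. Then $f_t-f_0$ is estimated uniformly at the rate $n^{-1/4+\eta}$ for any $\eta>0$. The same rate holds for up to $p(p-1)/2+1$ such scalar blocks with generic loadings, under the conditions in (1) (Theorem \ref{th3}). If the non-constant blocks are scalar, a component that is not a linear function of $X$ cannot be estimated faster than $n^{-1/4}$, even with known coefficients (Theorem \ref{th4}).
\end{enumerate}

Several tools come from earlier work. Yor \cite{Yo} iterated quadratic variations to determine the filtrations of certain quadratic Brownian martingales. Joannides and LeGland \cite{JL} and Crisan et al.\ \cite{CKX} studied filtering problems with known coefficients in which a quadratic variation reveals a function of the signal. The local covariance was used as a Riemannian metric for separating invertible mixtures by Levin \cite{Le} and by Singer and Coifman \cite{SC}, and joint diagonalisation is a standard device in source separation \cite{Be}. What is new here is that the brackets of the observed sum determine its unknown summands, and that the summands can be estimated from one discretely observed path.

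Section 2 fixes the notation and assumptions. Section 3 constructs the estimators and states the theorems. Section 4 checks the assumptions in examples, and Section 5 contains the proofs.

\section{Notation and assumptions}

We write $|\cdot|$ or $\|\cdot\|$ for the Euclidean norm of a vector, matrix or array. For a matrix $A$, $\ran A$ is its range and $A^+$ its Moore--Penrose inverse. For a subspace $V$, $\Sym(V)$ is the space of symmetric matrices with range in $V$. The Jacobian matrix of a map $u$ is $\partial u$. A smooth function is \emph{flat} at $x$ if its Taylor series at $x$ is zero. The constants in $O(\cdot)$ may be random. Let $Y=(Y_0,\dots,Y_m)$, $y=(y_0,\dots,y_m)$ and $d=\sum_{j\geq0}d_j$.

For a smooth positive definite matrix function $a$, set
\begin{align*}
\Gamma_a(u,v)=\nabla u^\top a\,\nabla v.
\end{align*}
Let $\cA_0(a)$ be the space of affine functions. Let $\cA_{\ell+1}(a)$ be spanned by $\cA_\ell(a)$ and the functions $\Gamma_a(u,v)$ with $u,v\in\cA_\ell(a)$. We call $a$ \emph{fully non-affine at $x$} if every polynomial of degree at most $3$ is the third-order Taylor polynomial at $x$ of an element of $\bigcup_\ell\cA_\ell(a)$.

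Formal brackets are defined by
\begin{align*}
\cT_0=\{1,\dots,p\},\quad\cT_{\ell+1}=\cT_0\cup\{[\alpha,\beta]:\alpha,\beta\in\cT_\ell\}.
\end{align*}
The depth of $\alpha$ is the least $\ell$ with $\alpha\in\cT_\ell$. Put
\begin{align*}
u_j^i(x)=(\Lambda_jx)_i\quad(i\in\cT_0),\qquad u_j^{[\alpha,\beta]}=\Gamma_{a_j}(u_j^\alpha,u_j^\beta),\qquad U_t^\alpha=\sum_{j=0}^mu_j^\alpha(Y_{j,t}).
\end{align*}
By It\^o's formula,
\begin{align}
U^i_t=X^{(i)}_t,\qquad U_t^{[\alpha,\beta]}=\frac{\dd}{\dd t}\langle U^\alpha,U^\beta\rangle_t,\label{bracket}
\end{align}
so every $U^\alpha$ is a function of the path of $X$.

The basic regularity condition is the following.
\begin{enumerate}
\item[\textbf{[A1]}]
\begin{enumerate}
\item $Y_j$ takes values in a connected open set $D_j\subset\R^{d_j}$, on which $a_j$ is $C^\infty$ and positive definite. Here $D_0=\R^{d_0}$.
\item The drifts are progressively measurable. For each compact $K\subset D=\prod_jD_j$, they are bounded by a constant as long as $Y$ has not left $K$.
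\item $\rank\Lambda_j=d_j$ for $j\geq1$.
\end{enumerate}
\end{enumerate}
By (c), $\cA_\ell(a_j)$ is spanned by the constants and $\{u_j^\alpha:\alpha\in\cT_\ell\}$ for $j\geq1$. After linear changes of coordinates, we assume that $\Lambda_j=\Lambda_l$ whenever $j,l\geq1$ and $\ran\Lambda_j=\ran\Lambda_l$. Two distinct blocks $j,l\geq1$ are \emph{twins} if $\Lambda_j=\Lambda_l$ and $z\mapsto a_j(x+z)-a_l(x'+z)$ is flat at $0$ for some $x\in D_j$ and $x'\in D_l$.
\begin{enumerate}
\item[\textbf{[B1]}] Each $j\geq1$ satisfies one of the following.
\begin{enumerate}
\item (Square-root type.) $d_j=1$, $a_j$ is affine and non-constant, and $D_j=\{a_j>0\}$.
\item $a_j$ is fully non-affine at every point of $D_j$.
\item $a_j$ is real analytic and is fully non-affine at some point of $D_j$.
\end{enumerate}
\item[\textbf{[B2]}] No two blocks are twins.
\end{enumerate}

\begin{remark}
A scalar coefficient $a$ is fully non-affine at $x$ if and only if $a''$ is not flat at $x$ (Lemma \ref{l2}). Hence every non-constant analytic scalar coefficient satisfies [B1], an affine one being taken on its natural half-line. For vector blocks, (c) is generic among analytic coefficients; see Section 4.2. [B2] holds whenever the loading spaces are distinct. Ergodicity is not assumed.
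\end{remark}

\section{Main theorems}

\subsection{Estimation of the components}

Fix a depth $\ell\geq1$ and let $N=|\cT_\ell|$. Define an $N\times N$ matrix $G_t$ and a linear map $H_t:\R^N\to\Sym(\R^N)$ by
\begin{align}
G_t^{\alpha\beta}=U_t^{[\alpha,\beta]},\qquad
H_t(w)^{\alpha\beta}=\frac12\sum_{\gamma\in\cT_\ell}w_\gamma\left(U_t^{[\alpha,[\beta,\gamma]]}+U_t^{[\beta,[\alpha,\gamma]]}-U_t^{[\gamma,[\alpha,\beta]]}\right).\label{GH}
\end{align}
The second expression is the formula for a Riemannian Hessian in terms of $\Gamma$; see Bakry et al.\ \cite{BGL}. Each $U^\gamma$ is additive over the blocks, so these Hessians are block diagonal.

Consider a general pair $(G,H)$ of this type. A \emph{splitting} of it consists of positive semidefinite matrices $G_0,G_1,\dots,G_{m'}$, with $m'\geq0$ and $G_j\neq0$ for $j\geq1$, such that
\begin{align*}
G=\sum_{j\geq0}G_j,\qquad\rank G=\sum_{j\geq0}\rank G_j,\qquad\ran H=\sum_{j\geq1}\Sym(\ran G_j).
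\end{align*}
By Lemma \ref{l4}, a splitting is unique up to the order of $G_1,\dots,G_{m'}$. Let $\cS(\tau)$ be the set of pairs that have a splitting and for which all non-zero singular values of $G$ and $H$ are at least $\tau$.

For $\delta>0$ and $L=\lfloor\delta^{-1/2}\rfloor$, the local realised covariance of two paths is
\begin{align*}
Q_t^\delta(U,V)=\frac1{L\delta}\sum_{i\in I(t)}\Delta_iU\,\Delta_iV,\qquad\Delta_iU=U_{i\delta}-U_{(i-1)\delta},
\end{align*}
where $I(t)$ consists of the $L$ integers in $[1,T/\delta]$ nearest to $t/\delta$. Set
\begin{align*}
\delta_{\ell'}=h^{3^{1-\ell'}},\qquad\eps=\delta_{\ell+2}^{1/5},\qquad\tau=\eps^{1/6},\qquad\hat X_t=X_{\lfloor t/h\rfloor h}.
\end{align*}
The estimator is built in three steps. If a step cannot be carried out, it takes a default value.

\emph{Step 1.} Put $\hat U^i=\hat X^{(i)}$. For $[\alpha,\beta]$ of depth $\ell'\leq\ell+2$, put $\hat U_t^{[\alpha,\beta]}=Q_t^{\delta_{\ell'}}(\hat U^\alpha,\hat U^\beta)$. Substitution in \eqref{GH} gives $(\hat G_t,\hat H_t)$.

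\emph{Step 2.} At each multiple $t\in[0,T]$ of $\eps^{1/4}$, select a pair in $\cS(\tau)$ within distance $\eps$ of $(\hat G_t,\hat H_t)$, if one exists. Since $\cS(\tau)$ is semialgebraic, the selection can be made measurable. Keep the times $s_0<s_1<\cdots$ at which $\rank G+\rank H$ of the selected pair is largest. Let $\hat G_{0,s_i},\dots,\hat G_{\hat m,s_i}$ be the splitting at $s_i$, numbered successively so as to minimise $\max_{j\geq1}\|\hat G_{j,s_i}-\hat G_{j,s_{i-1}}\|$.

\emph{Step 3.} Partition the matrices according to $\cT_0$ and $\cT_\ell\setminus\cT_0$, and write
\begin{align*}
\hat G_{j,s}=\begin{pmatrix}\hat\Sigma_{j,s}&\hat F_{j,s}\\ \hat F_{j,s}^\top&\hat E_{j,s}\end{pmatrix},\qquad
\hat\Omega_{j,s}=\hat F_{j,s}\hat E_{j,s}^+,\qquad
\hat\Theta_{j,s}=\bigl(\hat G_{j,s}^{\alpha\beta}\bigr)_{[\alpha,\beta]\in\cT_\ell\setminus\cT_0}.
\end{align*}
The paths are estimated by
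\begin{align}
\hat Z_{j,t}=\sum_{i\geq1:\,s_i\leq t}\frac{\hat\Omega_{j,s_{i-1}}+\hat\Omega_{j,s_i}}2\bigl(\hat\Theta_{j,s_i}-\hat\Theta_{j,s_{i-1}}\bigr)\quad(j\geq1)\label{Zhat}
\end{align}
and $\hat Z_{0,t}=\hat X_t-X_0-\sum_{j\geq1}\hat Z_{j,t}$. For $j\geq1$, let $\hat\pi_j$ and $\pi_j$ be the orthogonal projections onto $\ran\hat\Sigma_{j,s_0}$ and $\ran\Lambda_j$.

\begin{theorem}\label{th1}
Assume [A1], [B1] and [B2]. Almost surely there is a finite $\ell_0$ with the following property. For each fixed $\ell\geq\ell_0$, we have $\hat m=m$ for all large $n$. Moreover, for some random $\kappa>0$ and after renumbering $1,\dots,m$ for each $n$,
\begin{align*}
\max_{j\geq1}\|\hat\pi_j-\pi_j\|+\|\hat\Sigma_{0,s_0}-\Lambda_0a_0\Lambda_0^\top\|+\max_{j\geq0}\sup_{t\leq T}|\hat Z_{j,t}-Z_{j,t}|=O(n^{-\kappa}).
\end{align*}
Suppose in addition that blocks $1,\dots,m$ are scalar, that their loadings are pairwise non-proportional, and that $a_j'$ and $a_j''$ have no common zero for each $j\geq1$. Then one may take $\ell_0=\lceil\log_2(8(p+2m))\rceil$.
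\end{theorem}

\begin{remark}
In general $\ell_0$ depends on the model and on a compact set containing the latent path. By a diagonal argument, the estimator is consistent in probability if $\ell=\ell_n\to\infty$ slowly enough, at a speed depending on the model. The exponent $\kappa$ given by the proof is very small and is not claimed to be optimal. Section 3.3 gives nearly optimal rates under further conditions.
\end{remark}

Letting first $n\to\infty$ and then $\ell\to\infty$ gives an identification result.

\begin{corollary}\label{cor}
There is a measurable map $\Psi$ on $C([0,T];\R^p)$, depending only on $p$ and $T$, such that
\begin{align*}
\Psi(X)=(m,Z_0,\{Z_1,\dots,Z_m\})\quad\text{a.s.}
\end{align*}
in every model satisfying [A1], [B1] and [B2]. In particular, two such representations of the same process have the same components.
\end{corollary}

\subsection{The exceptional cases}

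In the next theorem, a function of $X$ means a measurable function of the whole path on $[0,T]$. It may depend on the model.

\begin{theorem}\label{th2}
Assume [A1].
\begin{enumerate}
\item[(i)] If $\rank\Lambda_0<d_0$, then $Y_0$ is not almost surely equal to a function of $X$.
\item[(ii)] Suppose that [B1] holds and that blocks $1,\dots,m$ are scalar with analytic coefficients. Then the set $\{Z_1,\dots,Z_m\}$ is almost surely equal to a function of $X$ if and only if [B2] holds.
\end{enumerate}
\end{theorem}

\begin{remark}
The model of \cite{KU} with a non-singular factor covariance is case (i) with $m=0$ and $\Lambda_0=(\Lambda,I_p)$. Two square-root blocks with the same loading and the same slope are twins. This agrees with the additivity of squared Bessel processes (Shiga and Watanabe \cite{SW}).
\end{remark}

\subsection{Rate of convergence}

We now write the model as
\begin{align}
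X_t=\Lambda f_t+\sum_{i=1}^q\lambda_ie_t^{(i)},\qquad|\lambda_i|=1.\label{model2}
\end{align}
Here $f$ is a block of dimension $k\geq0$, whose coefficient may or may not be constant, and $e^{(i)}$ is a scalar block with coefficient $a_i$. Let $P$ be the orthogonal projection onto $(\ran\Lambda)^\perp$.
\begin{enumerate}
\item[\textbf{[C1]}] $a_i'$ has no zero for $i=1,\dots,q$.
\item[\textbf{[C2]}] One of the following holds, and it is known which.
\begin{enumerate}
\item The $\lambda_i$ are the $p$ coordinate vectors and $k\geq1$. After any row of $\Lambda$ is deleted, two disjoint sets of $k$ linearly independent rows remain.
\item $k=0$ and [B1] holds. For each $i$, with $P_i=I_p-\lambda_i\lambda_i^\top$, the matrices $P_i\lambda_l\lambda_l^\top P_i$ $(l\neq i)$ are linearly independent.
\end{enumerate}
\end{enumerate}
Case (a) is model \eqref{fa} under the condition of Anderson and Rubin \cite{AR}. The independence in (b) forces $q\leq p(p-1)/2+1$. For every such $q$ it holds for generic loadings, because rank-one matrices span the symmetric matrices of order $p-1$.

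Let $\hat c_t=(Q_t^h(X^{(i)},X^{(l)}))_{i,l\leq p}$. We first estimate the loadings.

In case (a), put $\hat\lambda_i=\lambda_i$ and $\bar c=T^{-1}\int_0^T\hat c_t\,\dd t$. Let $\hat k$ be the largest common size of disjoint index sets $I,J$ with $|\det\bar c_{IJ}|\geq1/\log n$. Following Ihara and Kano \cite{IK}, replace each diagonal entry $\bar c_{ii}$ by $\bar c_{iJ}\bar c_{IJ}^{-1}\bar c_{Ii}$, where the disjoint sets $I,J\not\ni i$ of size $\hat k$ maximise $|\det\bar c_{IJ}|$. Let $\hat P$ project onto the eigenvectors of the resulting matrix that belong to its $p-\hat k$ smallest eigenvalues.

In case (b), put $\hat P=I_p$. The estimator of Section 3.1 with $\ell=\lceil\log_2(8(p^2+2))\rceil$ gives $\hat q$ and preliminary unit vectors $\tilde\lambda_i$. Let $\hat{\mathcal V}$ be spanned by the $\hat q$ leading eigenvectors of $\int_0^T(\hat c_t-\hat c_0)\otimes(\hat c_t-\hat c_0)\,\dd t$, regarded as an operator on $\Sym(\R^p)$. Let $\hat\lambda_i$ minimise $\dist(\lambda\lambda^\top,\hat{\mathcal V})$ over the unit vectors $\lambda$ within $1/\log n$ of $\tilde\lambda_i$. The search for rank-one matrices in a subspace follows De Lathauwer et al.\ \cite{DCC}.

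In both cases, let $\hat V_t\in\R^q$ minimise $\|\hat P(\hat c_t-\sum_iv_i\hat\lambda_i\hat\lambda_i^\top)\|$ over $v$. It estimates $(a_i(e_t^{(i)}))_i$, so it remains to estimate the inverses of the unknown functions $a_i$. Fix an integer $r\geq5$ and consider the convex contrast
\begin{align}
\sup_{t\leq T}\Bigl|\hat P\Bigl(\hat X_t-\sum_i\hat\lambda_i\psi_i(\hat V_t^{(i)})\Bigr)\Bigr|.\label{contrast}
\end{align}
Let $(\hat\psi_i)$ minimise it, up to $1/n$, over the functions $\psi_i\in C^r(\R)$ whose derivatives of orders $0,\dots,r$ are bounded by $\log n$. Put
\begin{align*}
\check Z_{i,t}=\hat\lambda_i\bigl\{\hat\psi_i(\hat V_t^{(i)})-\hat\psi_i(\hat V_0^{(i)})\bigr\}.
\end{align*}

\begin{theorem}\label{th3}
Assume that \eqref{model2} satisfies [A1], [C1] and [C2]. Then, almost surely and after renumbering in case (b),
\begin{align*}
\max_i\sup_{t\leq T}\bigl|\check Z_{i,t}-\lambda_i(e_t^{(i)}-e_0^{(i)})\bigr|=O(n^{-1/4+1/r}).
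\end{align*}
Hence $\hat X_t-X_0-\sum_i\check Z_{i,t}$ estimates $\Lambda(f_t-f_0)$ uniformly at the same rate.
\end{theorem}

The lower bound is stated for model \eqref{model}.

\begin{theorem}\label{th4}
Assume [A1] and that blocks $1,\dots,m$ are scalar. Suppose that $\sum_l\Lambda_lv_l=0$ and $\Lambda_jv_j\neq0$ for some $v=(v_0,\dots,v_m)\in\R^d$ and some $j\geq0$. Let $t\in(0,T]$. Then no sequence $\tilde Z_n$ of functions of $\{X_{ih}\}_{i=0}^n$ satisfies $n^{1/4}(\tilde Z_n-Z_{j,t})\to0$ in probability. This holds even if the functions depend on the model.
\end{theorem}

\begin{remark}
Theorem \ref{th4} applies in case (a) if $f$ is scalar or has constant volatility, and in case (b) if $q>p$. In these cases, not knowing the loadings, the drifts and the volatility functions costs at most an arbitrarily small power of $n$.
\end{remark}

\section{Examples}

\subsection{The factor model}
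The simulation study in \cite{KU} has $p=6$, $k=2$ and
\begin{align*}
\Lambda^\top=\begin{pmatrix}1&0&3&1&7&-3\\0&1&1&5&-4&2\end{pmatrix},
\end{align*}
and all factors are Ornstein--Uhlenbeck processes. By Theorem \ref{th2}(i), $f$ cannot be recovered. Now keep $f$ and replace the unique factors by square-root processes that do not reach zero. Then [C1] holds. No two rows of $\Lambda$ are proportional, so [C2](a) holds. The first two coordinates of the last estimator in Theorem \ref{th3} converge to $f_t-f_0$ at the rate $n^{-1/4+1/r}$, without using the square-root form. By Theorem \ref{th4}, the exponent $1/4$ is the best possible.

More generally, let $2\leq k\leq p$ in \eqref{fa}. The loading spaces are distinct, so [B2] holds. Suppose that the unique factors satisfy [B1], and that $f$ satisfies [B1] or has constant volatility. Then Theorem \ref{th1} recovers $k$, $A$, $f-f_0$ and $e-e_0$, with no condition on $A$.

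\subsection{Correlated factors}
Let $a(x)=(\rho_{il}x_ix_l)_{i,l}$ on $(0,\infty)^k$, where $\rho$ is positive definite with positive entries. This is the coefficient of correlated geometric Brownian motions. For a multi-index $\mu$, $\Gamma_a(x_i,x^\mu)=(\rho\mu)_i\,x_ix^\mu$. Thus $\cA_2(a)$ contains all cubic polynomials, and $a$ is fully non-affine everywhere.

For a general $a$, the third-order Taylor coefficients at $x$ of the brackets of depth at most $2$ are polynomials in the derivatives of $a$ at $x$ of order at most $4$. By the example, the required rank condition fails only on a proper algebraic subset of the values of these derivatives. In this sense [B1](c) is generic. Vector blocks whose coefficient is non-constant but invariant along some direction are not covered by Theorem \ref{th1}.

\subsection{A single series}
Let $p=1$ and $X=Y_1+\dots+Y_m$, with $a_j(x)=\sigma_j^2x^{\gamma_j}$ on $(0,\infty)$, $\gamma_j\neq0$, and drifts for which [A1] holds. Then [B1] holds. If $j$ and $l$ are twins, logarithmic differentiation gives $\gamma_j/(x+z)=\gamma_l/(x'+z)$ near $z=0$. This forces $\gamma_j=\gamma_l$, $x=x'$ and $\sigma_j^2=\sigma_l^2$. Therefore, if the pairs $(\sigma_j^2,\gamma_j)$ are distinct, the sum determines the number of its terms and the increments of each term.

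\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. In pathwise arguments they may be random. We write $\Gamma$ for $\Gamma_a$ with $a=\Diag(a_0,\dots,a_m)$.

\begin{lemma}\label{l1}
Under [A1], $Y$ is almost surely H\"older continuous of every order below $1/2$, and the following hold.
\begin{enumerate}
\item[(i)] Let $u,v\in C^\infty(D)$ and $\delta=h^\theta$ with $\theta>0$. Almost surely, for every $\eta>0$,
\begin{align*}
\sup_{t\leq T}\bigl|Q_t^\delta(u(Y),v(Y))-\Gamma(u,v)(Y_t)\bigr|=O(\delta^{1/4-\eta}).
\end{align*}
\item[(ii)] Let $0\leq\Phi\in C^\infty(D)$ be flat at no point of a compact set $K$. There is $\kappa>0$ such that, almost surely, $\Leb\{t:Y_t\in K,\ \Phi(Y_t)\leq\eta\}=O(\eta^\kappa)$ as $\eta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varsigma$ be the exit time from a relatively compact open subset of $D$. It suffices to argue on $\{\varsigma>T\}$. The stopped process has bounded coefficients, which gives the H\"older property.

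(i) Let $U$ and $V$ be $u(Y)$ and $v(Y)$ stopped at $\varsigma$. With integrals over $[(i-1)\delta,i\delta]$,
\begin{align*}
\Delta_iU\Delta_iV=\int(U_s-U_{(i-1)\delta})\,\dd V_s+\int(V_s-V_{(i-1)\delta})\,\dd U_s+\Delta_i\langle U,V\rangle.
\end{align*}
By the Burkholder--Davis--Gundy inequality, the sum of the integrals over $L$ consecutive steps has $L^s$-norm at most $C_s(L^{1/2}\delta+L\delta^{3/2})$ for every $s\geq2$. After division by $L\delta$, this is at most $C_s\delta^{1/4}$. There are at most $T/\delta$ windows. Markov's inequality with large $s$ and the Borel--Cantelli lemma give the uniform bound $O(\delta^{1/4-\eta})$. The remaining term is the average of $\Gamma(u,v)(Y)$ over a window of length at most $\delta^{1/2}$, and the H\"older property applies.

(ii) Near each point of $K$, some directional derivative $\partial_v^s\Phi$ with $s\geq0$ is bounded away from zero. If $s\geq1$ and $|g^{(s)}|\geq1$ on an interval, then $\Leb\{|g|\leq\eta\}\leq C_s\eta^{1/s}$; see \cite{CCW}. By Fubini's theorem and compactness, $\Leb\{x\in K:\Phi(x)\leq\eta\}\leq C\eta^c$. Hence $g=1_K\Phi^{-\kappa}\in L^{d+1}(\R^d)$ for small $\kappa$. Krylov's estimate \cite[Chapter 2]{Kr} states that
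\begin{align*}
\E\int_0^{T\wedge\varsigma}g(Y_t)\,\dd t\leq C\|g\|_{L^{d+1}}
\end{align*}
for an It\^o process whose drift is bounded and whose diffusion matrix is bounded and uniformly positive definite before $\varsigma$. So the time integral is almost surely finite, and Markov's inequality in $t$ concludes the proof.
\end{proof}

\begin{lemma}\label{l2}
\leavevmode
\begin{enumerate}
\item[(i)] A scalar $a$ is fully non-affine at $x$ if and only if $a''$ is not flat at $x$. In that case, for $\ell\geq2$, the set $\mathcal O_\ell$ of finite positive orders of vanishing at $x$ of elements of $\cA_\ell(a)$ has at least $2^{\ell-2}+2$ elements.
\item[(ii)] In any dimension, let $a$ be fully non-affine at $x$. For every $s$ and all large $\ell$, the elements of $\cA_\ell(a)$ realise all Taylor polynomials of order $s$ at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x=0$ and write $z$ for the variable.

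(i) We work with Taylor series. If $a''$ is flat, every element of $\cA_\ell(a)$ has an affine Taylor series. Suppose that $a''$ is not flat. If $w$ and $\tilde w$ have positive orders $i$ and $i'$, then $aw'\tilde w'$ has order $i+i'-2$. Hence
\begin{align}
\mathcal O_{\ell+1}\supset(\mathcal O_\ell+\mathcal O_\ell-2)\setminus\{0\},\qquad|\mathcal O_{\ell+1}|\geq2|\mathcal O_\ell|-2.\label{orders}
\end{align}
For the count it is enough to show that $|\mathcal O_2|\geq3$. The function $w=a-a(0)-a'(0)z$ has a finite order $i\geq2$. If $|\mathcal O_2|=2$, the Taylor series of the elements of $\cA_2(a)$ are spanned by $1$, $z$ and $w$. Since $aw'$ has order $i-1$, we get $i=2$. Comparing orders gives constants with
\begin{align*}
a(w')^2=c_0w,\qquad aw'=c_1z+c_2w.
\end{align*}
Differentiation yields $a'w'+2aw''=c_0$ and $a'w'+aw''=c_1+c_2w'$. Thus $(a'-2c_2)w'=2c_1-c_0$. The left side vanishes at $0$, so $a'=2c_2$ as a series. This contradicts the assumption on $a''$.

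The set $\bigcup_\ell\mathcal O_\ell$ is therefore infinite. By \eqref{orders}, it contains $i-1$ whenever it contains $i\geq2$. So it contains $1$, $2$ and $3$, and $a$ is fully non-affine at $0$.

(ii) Suppose that $\cA_\ell(a)$ realises all Taylor polynomials of order $s\geq3$. For $v\neq0$, choose elements $w=(v^\top z)^s+O(|z|^{s+1})$ and $\tilde w=(v^\top z)^3+O(|z|^4)$. Then
\begin{align*}
\Gamma_a(w,\tilde w)=3s\,(v^\top a(0)v)\,(v^\top z)^{s+1}+O(|z|^{s+2}).
\end{align*}
The powers $(v^\top z)^{s+1}$ span the homogeneous polynomials of degree $s+1$. Hence $\cA_{\ell+1}(a)$ realises all Taylor polynomials of order $s+1$.
\end{proof}

Until the end of the proof of Theorem \ref{th1}, we assume that $\rank\Lambda_0=d_0$. This is achieved by changing coordinates in $Y_0$ and deleting those that do not enter $X$. The conclusions of Lemma \ref{l1} remain true for the shortened vector.

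Let $u_j=(u_j^\alpha)_{\alpha\in\cT_\ell}$ and $\Theta_j=(u_j^\alpha)_{\alpha\in\cT_\ell\setminus\cT_0}$. Call block $0$ and the square-root blocks \emph{affine}. For $x\in D$, let $M(x)$ be the matrix with rows $\partial^\nu u_j(x_j)^\top$, where $|\nu|=1$ for the affine blocks and $1\leq|\nu|\leq2$ for the other blocks. Put $\Phi=\det(MM^\top)$.

\begin{lemma}\label{l3}
Assume [A1], [B1] and [B2], and let $K=\prod_jK_j\subset D$ be compact. For all large $\ell$:
\begin{enumerate}
\item[(i)] $\Phi$ is flat at no point of $K$;
\item[(ii)] $\partial\Theta_j$ is injective at every point of $K_j$, for $j\geq1$;
\item[(iii)] the sets $\Theta_j(K_j)$, $j\geq1$, are pairwise disjoint.
\end{enumerate}
Under the additional conditions of Theorem \ref{th1}, it suffices that $2^\ell\geq8(p+2m)$.
\end{lemma}

\begin{proof}
The function $\Phi$ is the sum of the squares of the maximal minors of $M$. It is therefore non-flat exactly when one of these minors is non-flat. If one of (i)--(iii) holds at a point, or a pair of points, it holds nearby and for all larger $\ell$. By compactness, we may fix the points.

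(i) \emph{The affine blocks.} Their rows are constant. For a square-root block, put $\zeta_j=a_j'\Lambda_j\in\R^p$. These vectors are non-zero, and they are distinct by [B2]. By induction, $u_j^\alpha$ is affine with slope $\prod_i\zeta_j^{(i)}/a_j'$, where $i$ runs over the letters of $\alpha$ with multiplicity. Every monomial of degree $1,\dots,2^\ell$ arises from some $\alpha\in\cT_\ell$. For block $0$, $u_0^\alpha$ is constant unless $\alpha\in\cT_0$.

Thus each polynomial $g$ on $\R^p$ with $g(0)=0$ and degree at most $2^\ell$ gives a combination of columns of $M$. Its entries in the affine rows are $\Lambda_0^\top\nabla g(0)$ and $g(\zeta_j)/a_j'$. If $2^\ell\geq m+1$, these entries can be prescribed freely. Indeed, a linear $g$ sets $\nabla g(0)$, and $(\zeta_j^\top z)^2\prod_{l\neq j}(\zeta_j-\zeta_l)^\top(z-\zeta_l)$ changes only the entry of block $j$. So the affine rows are linearly independent.

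\emph{An interpolation property.} Let $\mathbb F$ be the field of formal Laurent series in a variable $\eta$, and identify a smooth function of $\eta$ with its Taylor series at $0$. Fix a non-affine block $j$ and an integer $s\geq0$. We claim that, for large $\ell$, there are $v_0,\dots,v_s\in\R^{d_j}$ for which the rows
\begin{align}
\partial^\nu u_j(x_j+\eta v_i)^\top\qquad(0\leq i\leq s,\ 1\leq|\nu|\leq2)\label{rows}
\end{align}
are linearly independent over $\mathbb F$.

First let $a_j$ be fully non-affine at $x_j$, and take $v_i=(i+1,0,\dots,0)^\top$. By Lemma \ref{l2}(ii), for $1\leq|\mu|\leq3s+2$ there is $w_\mu\in\cA_\ell(a_j)$ with $w_\mu(x_j+z)=z^\mu+O(|z|^{|\mu|+1})$. Taking combinations of columns in \eqref{rows} and rescaling rows and columns gives the matrix with entries
\begin{align}
\eta^{|\nu|-|\mu|}\,\partial^\nu w_\mu(x_j+\eta v_i)=\partial^\nu z^\mu\big|_{z=v_i}+O(\eta).\label{hermite}
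\end{align}
Its constant term has full row rank. Indeed, polynomials of degree at most $3s+2$ have arbitrary second-order Taylor polynomials at $v_0,\dots,v_s$, as one sees by multiplying $\prod_{i'\neq i}(z_1-i'-1)^3$ by quadratics. This proves the claim in this case.

In case [B1](c), consider the Gram determinant of the rows $\partial^\nu u_j(z_i)^\top$ as a function of $(z_0,\dots,z_s)\in D_j^{s+1}$. It is analytic. By the preceding paragraph, applied at a fully non-affine point, it is not identically zero for large $\ell$. Since $D_j^{s+1}$ is connected, it is not flat at $(x_j,\dots,x_j)$, and so it is not flat along some line through this point. This proves the claim.

\emph{Adding the blocks one at a time.} Suppose that the rows chosen so far are independent over $\mathbb F$ and span a space $\mathcal R$ of dimension $s$. For the next block $j$, let $\mathcal R_i$ be the span of the rows \eqref{rows} with index $i$. The sum of $\mathcal R_0,\dots,\mathcal R_s$ is direct. If each $\mathcal R_i$ met $\mathcal R$ non-trivially, then $\mathcal R$ would contain $s+1$ independent vectors. So $\mathcal R\cap\mathcal R_i=\{0\}$ for some $i$. We assign the direction $v_i$ to block $j$ and add its rows.

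Starting from the affine rows, we obtain $v\in\R^d$ such that $M(x+\eta v)$ has full row rank over $\mathbb F$. Hence some maximal minor of $M$ is not flat at $x$.

(ii) and (iii). Let $j\geq1$. We have
\begin{align*}
\Lambda_ja_j\Lambda_j^\top=(u_j^{[i,i']})_{i,i'\leq p},\qquad\Lambda_ja_j\nabla u_j^\alpha=(u_j^{[i,\alpha]})_{i\leq p}.
\end{align*}
By induction, each derivative $\partial^\nu a_j$ is a rational function of finitely many $u_j^\alpha$ with $\alpha\notin\cT_0$. Its denominator is a power of $\det a_j$, and the rational function depends only on $\Lambda_j$ and $\nu$.

Suppose that $u_j^\alpha(x_j)=u_l^\alpha(x_l)$ for all $\alpha\notin\cT_0$. Then $\ran\Lambda_j=\ran\Lambda_l$, so $\Lambda_j=\Lambda_l$. It follows that the Taylor series of $a_j$ at $x_j$ and of $a_l$ at $x_l$ agree. This contradicts [B2] and proves (iii).

Suppose next that $v\neq0$ and $\partial_vu_j^\alpha(x_j)=0$ for all $\alpha\notin\cT_0$. Then $\partial_va_j$ is flat at $x_j$, which is impossible for a square-root block. In case (c), $\partial_va_j$ vanishes identically. So in cases (b) and (c), $\partial_va_j$ is flat at a point where $a_j$ is fully non-affine. The identity
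\begin{align*}
\partial_v\Gamma_{a_j}(w,\tilde w)=\Gamma_{a_j}(\partial_vw,\tilde w)+\Gamma_{a_j}(w,\partial_v\tilde w)+\nabla w^\top(\partial_va_j)\nabla\tilde w
\end{align*}
shows by induction that $\nabla\partial_vw$ is flat at that point for every $w\in\bigcup_\ell\cA_\ell(a_j)$. Then $(v^\top z)^2$ is not realised, a contradiction. The kernels of $\partial\Theta_j(x_j)$ decrease with $\ell$, so (ii) follows.

\emph{The explicit depth.} Under the additional conditions, $s\leq p+2m-2$ at every stage. By Lemma \ref{l2}(i), each non-affine block has at least $2(s+1)$ orders in $\mathcal O_\ell$ at every point. Use $2(s+1)$ of them as the exponents $\mu$ in \eqref{hermite}. If the constant term were singular, a non-zero polynomial with at most $2(s+1)$ terms would have $s+1$ positive double zeros. Descartes' rule of signs excludes this, and (i) follows. The components of $\Theta_j$ include non-zero multiples of $a_j$ and $a_ja_j'$, whose derivatives have no common zero. This gives (ii). Finally, (iii) holds because the matrices $\Lambda_ja_j\Lambda_j^\top$ have different ranges.
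\end{proof}

\begin{lemma}\label{l4}
For each $R\geq1$ there is $C$ with the following property. Let $\tau\leq1$, and let $(G,H)$ and $(G',H')$ be pairs in $\cS(\tau)$ with norms at most $R$ and at distance at most $\eps$, where $C\eps\tau^{-3}\leq1$. Then any splittings of the two pairs have the same number of terms. After renumbering, $\rank G_j=\rank G_j'$ for $j\geq1$, and $\|G_j-G_j'\|\leq C\eps\tau^{-3}$ for $j\geq0$.
\end{lemma}

\begin{proof}
Put $S=(G^+)^{1/2}$, $\Pi_j=SG_jS$ and $\tilde H(w)=SH(w)S$, and use primes for the second pair. The $\Pi_j$ are positive semidefinite, their sum is an orthogonal projection, and their ranks add up to its rank. By Cochran's theorem they are orthogonal projections onto mutually orthogonal spaces $V_j$. Moreover,
\begin{align*}
\ran\tilde H=\bigoplus_{j\geq1}\Sym(V_j),
\end{align*}
and the non-zero singular values of $\tilde H$ are at least $\tau/R$.

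If $g$ has Lipschitz constant $C_g$ on the union of the spectra of $G$ and $G'$, then $\|g(G)-g(G')\|\leq C_g\|G-G'\|$. This is seen by comparing entries in the two eigenbases. Hence
\begin{align*}
\|S-S'\|\leq\eps\tau^{-3/2},\qquad\|G^{1/2}-G'^{1/2}\|\leq\eps\tau^{-1/2},\qquad\|\tilde H-\tilde H'\|\leq C\eps\tau^{-2}.
\end{align*}
So every unit element of $\ran\tilde H$ is within $\rho=C\eps\tau^{-3}$ of $\ran\tilde H'$, and conversely. We may assume that $\rho<1/2$.

Apply this to $vv^\top$, where $v\in V_j$ is a unit vector and $j\geq1$. The projection of $vv^\top$ onto $\ran\tilde H'$ is $\sum_{l\geq1}\Pi_l'vv^\top\Pi_l'$. Therefore
\begin{align*}
\max_{l\geq1}|\Pi_l'v|^2\geq\sum_{l\geq1}|\Pi_l'v|^4\geq1-\rho^2.
\end{align*}
Thus $\dist(v,V_l')\leq\rho$ for exactly one $l\geq1$. This index is locally constant in $v$ and is the same for $\pm v$, so it depends only on $j$. The same argument applies with the two pairs exchanged. Since $2\rho<1$, the two assignments of indices are inverse to each other. After renumbering, $\dim V_j=\dim V_j'$ and $\|\Pi_j-\Pi_j'\|\leq C\rho$. The bounds follow from $G_j=G^{1/2}\Pi_jG^{1/2}$ and $G_0=G-\sum_{j\geq1}G_j$.
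\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Exhaust $D$ by countably many compact product sets. Lemma \ref{l1} is then used only countably many times, and we fix a sample point outside the exceptional null sets. Choose one of the compact sets $K$ that contains the path of $Y$, and fix $\ell$ as in Lemma \ref{l3}.

\emph{The brackets.} We claim that $\sup_t|\hat U_t^\alpha-U_t^\alpha|=O(\delta_{\ell'}^{1/4-\eta})$ for $\alpha$ of depth $\ell'\geq1$ and every $\eta>0$. For $\ell'=1$ this is Lemma \ref{l1}(i). Let $\ell'\geq2$ and $\delta=\delta_{\ell'}$. Since $\delta_{\ell'-1}=\delta^3$, the two inputs of $Q^\delta$ have errors $O(\delta^{3/4-\eta})$. Their true increments are $O(\delta^{1/2-\eta})$. Replacing the inputs by their true values therefore changes $Q_t^\delta$ by $O(\delta^{1/4-2\eta})$, and Lemma \ref{l1}(i) proves the claim. Hence, for large $n$,
\begin{align}
\sup_t\|(\hat G_t,\hat H_t)-(G_t,H_t)\|\leq\eps.\label{GHerror}
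\end{align}

\emph{The true splitting.} Evaluate all functions at $Y_t$, and put $J=(\partial u_0,\dots,\partial u_m)$. Then
\begin{align*}
G_t=J\Diag(a_0,\dots,a_m)J^\top=\sum_jG_{j,t},\qquad G_{j,t}=\partial u_j\,a_j\,\partial u_j^\top.
\end{align*}
When \eqref{GH} is expanded, the second derivatives of $u_j^\alpha$ and $u_j^\beta$ cancel. With $g_j=w^\top u_j$, this leaves
\begin{align*}
H_t(w)=J\Diag(0,B_1,\dots,B_m)J^\top,\qquad B_j=a_j(\nabla^2g_j)a_j+\mathcal C_j[\nabla g_j].
\end{align*}
Here $\mathcal C_j$ is a linear map into the symmetric matrices, with coefficients that are polynomial in $a_j$ and its first derivatives. For a square-root block, $g_j$ is affine and $B_j=\frac12a_ja_j'g_j'$. So $(B_1,\dots,B_m)$ is the image of $Mw$ under a surjective linear map that depends continuously on the point of $K$.

Put $\bar d=\sum_{j\geq1}d_j(d_j+1)/2$. At every time, $\rank G_t\leq d$ and $\rank H_t\leq\bar d$. If both are equalities, $(G_{j,t})_j$ is a splitting of $(G_t,H_t)$. Let $\sigma^2$ be the least eigenvalue of $MM^\top$, so that $\sigma^2\geq c\Phi$ on $K$. The rows of $J^\top$ are rows of $M$. Hence the $d$-th singular value of $G_t$ is at least $c\sigma^2$, and the $\bar d$-th singular value of $H_t$ is at least $c\sigma^3$. Both are at least $c\Phi(Y_t)^2$.

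\emph{The retained times.} Call a grid time of Step 2 good if $\Phi(Y_t)\geq\eps^{1/13}$. By Lemmas \ref{l1}(ii) and \ref{l3}(i), every interval of length $C\eps^{c}$ in $[0,T]$ contains a time with $\Phi(Y_t)\geq2\eps^{1/13}$. Moving to the nearest grid time changes $\Phi(Y_t)$ by $O(\eps^{1/10})$. So the good times divide $[0,T]$ into intervals of length at most $\rho_n=O(n^{-c})$.

Let $n$ be large. By \eqref{GHerror}, any selected pair is within $2\eps<\tau/2$ of the true pair. Its ranks are therefore at most $d$ and $\bar d$. At a good time, $c\eps^{2/13}\geq\tau$, so the true pair lies in $\cS(\tau)$ and has ranks $d$ and $\bar d$. A pair is then selected, and it has the same ranks. It follows that all good times are retained, and that the selected pair has ranks $d$ and $\bar d$ at every retained time. At such a time the true pair also has these ranks and lies in $\cS(\tau/2)$. Lemma \ref{l4} gives $\hat m=m$ and, for a suitable numbering at each $s_i$,
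\begin{align}
\max_{i,j}\|\hat G_{j,s_i}-G_{j,s_i}\|=O(\eps^{1/2}),\qquad\rank\hat G_{j,s_i}=d_j\quad(j\geq1).\label{Gj}
\end{align}
The vector $\Theta_j(Y_{j,t})$ consists of entries of $G_{j,t}$. By Lemma \ref{l3}(iii), the paths $G_{j,\cdot}$, $j\geq1$, lie in disjoint compact sets. They are continuous and $\rho_n\to0$. Hence Step 2 produces the numbering in \eqref{Gj}, up to one permutation common to all times.

The upper left block of $G_{j,t}$ is $\Lambda_ja_j\Lambda_j^\top$, and $\rank\hat\Sigma_{j,s_0}\leq d_j$ for $j\geq1$. So \eqref{Gj} gives the bound $O(\eps^{1/2})$ for $\hat\pi_j$ and $\hat\Sigma_{0,s_0}$.

\emph{The paths.} Let $j\geq1$. The other blocks of $G_{j,t}$ are $F_j=\Lambda_ja_j\partial\Theta_j^\top$ and $E_j=\partial\Theta_j\,a_j\,\partial\Theta_j^\top$. By Lemma \ref{l3}(ii), $E_j$ has rank $d_j$ near $K_j$. There $\Omega_j=F_jE_j^+$ is smooth and
\begin{align*}
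\Omega_j\,\partial\Theta_j=\Lambda_j.
\end{align*}
A Taylor expansion at the midpoint of two nearby points $x,x'\in K_j$ gives
\begin{align}
\tfrac12\{\Omega_j(x)+\Omega_j(x')\}\{\Theta_j(x')-\Theta_j(x)\}=\Lambda_j(x'-x)+O(|x'-x|^3).\label{trap}
\end{align}
By \eqref{Gj}, $\hat E_{j,s_i}$ also has rank $d_j$. So $\hat\Omega_{j,s_i}$ and $\hat\Theta_{j,s_i}$ have errors $O(\eps^{1/2})$, uniformly in $i$. The sum \eqref{Zhat} has at most $T\eps^{-1/4}$ terms, and replacing the estimates by the true values changes it by $O(\eps^{1/4})$. Since $Y$ is H\"older continuous of order $2/5$, the remainders in \eqref{trap} add up to
\begin{align*}
O\Bigl(\sum_i(s_i-s_{i-1})^{6/5}\Bigr)=O(\rho_n^{1/5}).
\end{align*}
The main terms telescope, and the two end intervals contribute $O(\rho_n^{2/5})$. Thus
\begin{align*}
\sup_t|\hat Z_{j,t}-Z_{j,t}|=O(\eps^{1/4}+\rho_n^{1/5}).
\end{align*}
The bound for $j=0$ follows by subtraction. The explicit value of $\ell_0$ comes from Lemma \ref{l3}.
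\end{proof}

\begin{lemma}\label{l5}
Assume [A1]. Let $O=\prod_jO_j$ be an open set containing $y$ and relatively compact in $D$. Extend each $a_j$ from $O_j$ to a smooth positive definite function that is constant outside a compact set. Let $\QQ$ be the law of a solution of \eqref{sde} with these coefficients and a bounded drift. Then $\QQ$ and the law of $Y$ are equivalent on the set $\mathcal E$ of paths that stay in $O$.
\end{lemma}

\begin{proof}
Up to the exit time from $O$, both drifts are bounded and the diffusion matrix is uniformly positive definite. Girsanov's theorem removes each drift up to that time by an equivalent change of measure. The two resulting stopped laws coincide, by uniqueness for equations with Lipschitz coefficients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Sufficiency in (ii) is Corollary \ref{cor}. For the other assertions, take $\QQ$ as in Lemma \ref{l5} with zero drift and $a_0$ unchanged. Under $\QQ$ the blocks are independent. We construct a $\QQ$-preserving map $Y\mapsto Y'$ that leaves $X$ unchanged, such that with positive probability both paths lie in $\mathcal E$ and give different values of the target. By Lemma \ref{l5}, the target is then not a function of $X$.

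(i) Let $\Lambda_0v=0$ and $v^\top a_0^{-1}v=1$. Reflect block $0$ by
\begin{align*}
Y_{0,t}'=Y_{0,t}-2vv^\top a_0^{-1}(Y_{0,t}-y_0),
\end{align*}
and keep the other blocks. This preserves $\QQ$ and $X$, and it changes $Y_0$ almost surely. Both paths lie in $\mathcal E$ if $Y$ stays close enough to $y$, which has positive probability.

(ii) Let $j$ and $l$ be twins. By analyticity, there is $\rho>0$ with $a_j(x+z)=a_l(x'+z)$ for $|z|\leq\rho$. Choose intervals $O_j\supset[x-\rho,x+\rho]$ and $O_l\supset[x'-\rho,x'+\rho]$. Put $\xi=Y_j-x$ and $\xi'=Y_l-x'$, and let $\varsigma$ be the first time $t\geq T/2$ with $\xi_t=\xi_t'$. Consider the event
\begin{align*}
\{\varsigma<T,\ |\xi|<\rho\text{ and }|\xi'|<\rho\text{ on }[\varsigma,T]\}.
\end{align*}
On it, exchange $\xi$ and $\xi'$ after $\varsigma$. Off it, do nothing. Given the past at $\varsigma$, the two processes killed on leaving $(-\rho,\rho)$ are independent and identically distributed. So the map preserves $\QQ$. It preserves $X$ because $\Lambda_j=\Lambda_l$, and it maps $\mathcal E$ into itself.

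The intersection of the event with $\mathcal E$ has positive probability, since $\QQ$ has full support among the continuous paths starting at $y$. On that intersection, $Z_j'$ almost surely differs from $Z_j$ after $\varsigma$, and from every other $Z_i$ on $[0,T/2]$. The reason in both cases is that the difference has strictly increasing quadratic variation. So the set of components changes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
We argue pathwise. In this proof, put $\eps=h^{1/4-1/(8r)}$, $V_t^{(i)}=a_i(e_t^{(i)})$ and $c_t=\frac{\dd}{\dd t}\langle X\rangle_t$. By Lemma \ref{l1}(i), $\sup_t\|\hat c_t-c_t\|=O(\eps)$.

\emph{The loadings.} We show that $\hat P-P$ and $\hat\lambda_i-\lambda_i$ are $O(\eps)$. In case (b) this is meant after renumbering and changes of sign, which do not affect the components.

In case (a), the off-diagonal entries of $\bar c$ are within $O(\eps)$ of those of $\Xi=\Lambda\bar a\Lambda^\top$, where $\bar a$ is the time average of the diffusion matrix of $f$. The minors of $\Xi$ of order greater than $k$ vanish. For each $i$, [C2](a) provides disjoint $I,J\not\ni i$ of size $k$ with $\det\Xi_{IJ}\neq0$. For all such sets, $\Xi_{ii}=\Xi_{iJ}\Xi_{IJ}^{-1}\Xi_{Ii}$. So $\hat k=k$ for large $n$, and the modified matrix is within $O(\eps)$ of $\Xi$. The matrix $\Xi$ is positive semidefinite with range $\ran\Lambda$, and therefore $\hat P-P=O(\eps)$.

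In case (b), the $\lambda_i$ are pairwise non-proportional and $p+2q\leq p^2+2$. By the last part of Theorem \ref{th1}, $\hat q=q$ and $|\tilde\lambda_i-\lambda_i|\leq1/\log n$ for large $n$. The matrices $\lambda_i\lambda_i^\top$ are linearly independent. Let $\mathcal V$ be their span. By Lemma \ref{l1}(i) and [C1], the matrix $Q_0^h(V,V)$ has a positive definite limit, so no non-trivial linear combination of the $V^{(i)}$ is constant in time. Hence $\int_0^T(c_t-c_0)\otimes(c_t-c_0)\,\dd t$ has range $\mathcal V$. The projections onto $\hat{\mathcal V}$ and $\mathcal V$ thus differ by $O(\eps)$, and $\dist(\hat\lambda_i\hat\lambda_i^\top,\mathcal V)=O(\eps)$.

Suppose that $z\perp\lambda_i$ and $\lambda_iz^\top+z\lambda_i^\top=\sum_l\theta_l\lambda_l\lambda_l^\top$. Multiplying by $P_i$ on both sides gives $\theta_l=0$ for $l\neq i$, and then $z=0$. Consequently, $\dist(\lambda\lambda^\top,\mathcal V)\geq c|\lambda-\lambda_i|$ for unit vectors $\lambda$ near $\lambda_i$. This gives $\hat\lambda_i-\lambda_i=O(\eps)$.

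In both cases $Pc_t=\sum_iV_t^{(i)}P\lambda_i\lambda_i^\top$, and the matrices $P\lambda_i\lambda_i^\top$ are linearly independent. Hence $P\lambda_i\neq0$ and $\sup_t|\hat V_t-V_t|=O(\eps)$.

\emph{The residual.} Let $\mathcal I_i$ be the range of the path $e^{(i)}$, a compact interval of positive length. By [C1], the inverse of $a_i$ on $\mathcal I_i$ extends to a smooth function with compact support. These extensions are admissible in \eqref{contrast} for large $n$. They give the value $O(\eps)$, because $PX_t=\sum_iP\lambda_ie_t^{(i)}$. So the contrast at $(\hat\psi_i)$ is also $O(\eps)$. Put
\begin{align*}
g_i(x)=x-\hat\psi_i(a_i(x)),\qquad F(x_1,\dots,x_q)=\sum_iP\lambda_i\,g_i(x_i).
\end{align*}
Since $\hat\psi_i$ and $\hat\psi_i'$ are bounded by $\log n$,
\begin{align}
\sup_t|F(e_t)|=O(\eps\log n).\label{resid}
\end{align}

\emph{From the sum to its terms.} Let $\omega_s=\max_i\sup_{\mathcal I_i}|g_i^{(s)}|$, so that $\omega_r=O(\log n)$. We use the roughness of the path in all directions, as in the deterministic Norris lemma of Hairer and Pillai \cite{HP}. Take $\delta=h^{3/(2r)}$. By Lemma \ref{l1}(i), the eigenvalues of $Q_t^\delta(e,e)$ are bounded above and away from zero, uniformly in $t$ and large $n$. On the window belonging to $t$, the path is within $O(\delta^{1/5})$ of $e_t$. The box $\prod_i\mathcal I_i$ is convex, so for $l\in I(t)$,
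\begin{align*}
|\partial F(e_t)\Delta_le|\leq|\Delta_lF(e)|+C\omega_2\delta^{1/5}|\Delta_le|.
\end{align*}
Square this, sum over $l\in I(t)$, divide by $L\delta$ and use \eqref{resid}. Since $\|\partial F(e_t)\|^2=\sum_i|P\lambda_i|^2g_i'(e_t^{(i)})^2$, taking the supremum over $t$ gives
\begin{align}
\omega_1\leq C\bigl(\eps\delta^{-1/2}\log n+\delta^{1/5}\omega_2\bigr).\label{rough}
\end{align}
The Landau--Kolmogorov inequality for $g_i'$, on subintervals of $\mathcal I_i$ of length $\delta^{1/6}$, gives
\begin{align*}
\omega_2\leq C\bigl(\delta^{-1/6}\omega_1+\delta^{(r-2)/6}\omega_r\bigr).
\end{align*}
Insert this in \eqref{rough}. The term $C\delta^{1/30}\omega_1$ is absorbed by the left side for large $n$, and therefore
\begin{align*}
\omega_1=O\bigl((h^{1/4-7/(8r)}+h^{1/4-1/(2r)})\log n\bigr)=O(n^{-1/4+1/r}).
\end{align*}
Finally, uniformly in $t$,
\begin{align*}
\check Z_{i,t}-\lambda_i(e_t^{(i)}-e_0^{(i)})=-\lambda_i\{g_i(e_t^{(i)})-g_i(e_0^{(i)})\}+O(\eps\log n),
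\end{align*}
and the term in braces is at most $\omega_1\Leb(\mathcal I_i)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
After a linear change of coordinates, $a_0$ is the identity. Each of the $d$ coordinates of $Y$ then has its own scalar coefficient. Let $O$ be the open cube with centre $y$ and half-side $3\rho$, where $\rho$ is small, and extend the coefficients as in Lemma \ref{l5}. For a coordinate with coefficient $a$, let $\phi$ solve $\phi'=a(\phi)^{1/2}$, with $\phi(0)$ equal to the initial value. Let $\QQ$ be the law under which the coordinates are $\phi(B)$, for independent standard Wiener processes $B$. The drifts under $\QQ$ are bounded, so Lemma \ref{l5} applies.

In this proof, put $\eps=h^{1/4}$. Let $t_n$ be the observation time nearest to $t$, and let
\begin{align*}
\theta_i=\eps\bigl(1-|ih-t_n|/\eps^2\bigr)_+,\qquad\bar Y=(Y_{ih})_{i\leq n},\qquad\bar Y'=(Y_{ih}+\theta_iv)_{i\leq n}.
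\end{align*}
The two sequences give the same observations, and $\theta_0=0$ for large $n$.

We first show that, under $\QQ$, the Kullback--Leibler divergence of the law of $\bar Y'$ from that of $\bar Y$ is bounded. It suffices to treat one coordinate. Let $v_*$ be the corresponding entry of $v$ and put $\chi_\theta(z)=\phi^{-1}(\phi(z)+\theta v_*)$. Then $|\partial_\theta\chi_\theta|\leq C$ and $|\partial_z\chi_\theta-1|\leq C\theta$. After applying $\phi^{-1}$, the shifted sequence is $B_i'=\chi_{\theta_i}(B_{ih})$. Given the past,
\begin{align*}
h^{-1/2}(B_i'-B_{i-1}')=\xi+g(\xi),\qquad|g'|\leq C\eps,\qquad|g(0)|\leq Ch^{-1/2}|\theta_i-\theta_{i-1}|\leq C\eps,
\end{align*}
where $\xi$ is standard normal. By a change of variables and Gaussian integration by parts, the divergence of this conditional law from the standard normal law is
\begin{align*}
\E\bigl[\tfrac12g(\xi)^2+g'(\xi)-\log(1+g'(\xi))\bigr]\leq C\eps^2.
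\end{align*}
We have $g=0$ except in at most $2\eps^2/h+2$ steps. By the chain rule, the total divergence is at most $C\eps^4/h=C$.

Now suppose that $n^{1/4}(\tilde Z_n-Z_{j,t})\to0$ in probability. Let $A_n$ be the set of sequences $(x_i)_{i\leq n}$ in the cube of half-side $2\rho$ for which $\tilde Z_n$ and $Z_{j,t_n}$, both computed from $(x_i)$, differ by at least $\eps|\Lambda_jv_j|/2$. Since $Z_{j,t}-Z_{j,t_n}=o(\eps)$ almost surely, $\PP(\bar Y\in A_n)\to0$. Lemma \ref{l5} gives $\QQ(\{\bar Y\in A_n\}\cap\mathcal E)\to0$. Continuity of the paths gives $\QQ(\{\bar Y\in A_n\}\setminus\mathcal E)\to0$. Hence $\QQ(\bar Y\in A_n)\to0$, and the bound on the divergence yields
\begin{align*}
\QQ(\bar Y'\in A_n)\leq\frac{C+\log2}{\log\{1/\QQ(\bar Y\in A_n)\}}\to0.
\end{align*}

On the other hand, $Y$ stays in the cube of half-side $\rho$ with positive $\QQ$-probability. On this event, for large $n$, both $\bar Y$ and $\bar Y'$ lie in the cube of half-side $2\rho$. They give the same value of $\tilde Z_n$, while their values of $Z_{j,t_n}$ differ by $\eps\Lambda_jv_j$. So one of them lies in $A_n$, which is a contradiction.
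\end{proof}

\end{document}
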